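# Making Whole EEE Networks Energy Proportional via Pre-Coalescing: Optimal Delay Exponents in the Fluid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Energy Efficient Ethernet (EEE) interfaces sleep only after an idle hysteresis time $h$. Pre-coalescing brings one such interface, fed by one source, within $\delta$ of its ideal sleeping time at a delay of about $h/\delta$. We determine what hosts can achieve for a whole network of unmodified interfaces. We use a fluid model with fixed routes, known rates and latencies, a common clock, wake-up frames of zero size, no padding, and a wake-up latency of at most $h$.

Suppose that every route has at most $L$ EEE links, whose loads add up to at most $1-\eta$. We prove that the hosts can keep every link of load $\rho$ awake for at most a fraction $(1+\varepsilon)\rho+\delta$ of the time. For fixed $L$, $\varepsilon$ and $\eta$, the mean shaping delay is $O(h/\delta^L)$, whatever the size of the network, the number of flows and the latencies. For every $L\ge2$, some networks require $\Omega(h/\delta^L)$. On trees, $O(L^6h/\delta^2)$ suffices. Among schedules that form no queues in the network, the tree exponent 2 (for $L\ge3$) and the load threshold 1 are also optimal.

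## 1. Introduction

An EEE interface saves energy by spending its idle periods in a low power idle (LPI) mode [1, 2]. Ideally, a link with load $\rho$ would be awake for a fraction $\rho$ of the time. Deployed hardware can be far from this ideal. Many devices stay active for a hysteresis time $h$ after each transmission, so a thin stream of frames can keep them awake permanently.

Rodríguez-Pérez, Herrería-Alonso, Rodríguez-Rubio and López-Ardao [3] proposed a remedy that leaves the device untouched. The source *pre-coalesces* its frames into bunches, and the gaps between bunches outlast the hysteresis. They found that a bunching time of about $h/\delta$ gives an awake fraction of at most $\rho+\delta$. Their method covers the interface of a host, or a switch port dominated by one contributor.

A typical port has many contributors, and each of them crosses other ports. The bunches must then arrive together at every port, without overloading any. A host chooses only a departure time, and that one choice fixes the arrival times along the whole route. It is therefore unclear whether hosts can make a network energy proportional at all, or whether the delay must grow with the number of sources.

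This paper answers both questions in the fluid model of Section 3.1. The target is an awake fraction of at most $(1+\varepsilon)\rho_e+\delta$ on every link $e$, where $\rho_e$ is its load. Routes have at most $L$ EEE links, and the *route load* is the largest sum of link loads along a route.

1. **Arbitrary networks.** If the route load is at most $1-\eta$, synchronized hosts can meet the target with mean shaping delay $O(h/\delta^L)$. The constant depends only on $L$, $\varepsilon$ and $\eta$ (Theorem 9).
2. **Optimality.** For $L\ge2$, some networks force a delay of $\Omega(h/\delta^L)$ on half of their traffic. Even arbitrarily small latencies can force $\Omega(h/\delta^{L-1})$ (Theorem 1). For schedules that form no queues, the load threshold 1 cannot be raised (Proposition 3).
3. **Spanning trees.** Under the same load condition, the delay on a tree is $O(L^6h/\delta^2)$ for fixed $\varepsilon$ and $\eta$ (Theorem 10). For $L\ge3$, the exponent 2 is optimal among schedules that form no queues.

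Our schedule starts from a random set of bursts that do not collide. We hide the reservations of these bursts among a few decoy reservations. Each host then transmits at its *conditional expected rate* given all the reservations. This keeps the reserved time almost full, and yet it serves even the smallest flows often.

Section 2 reviews earlier work. Section 3 gives the model and its limits. Section 4 builds, analyzes and tunes the schedule, and Section 5 concludes.

## 2. Related Work

The trade-off between energy and delay at a single coalescing interface has been modeled and bounded in detail [4, 5]. Hysteresis and pre-coalescing were added in [3], which is our starting point. Tandems and aggregation points are studied in [6], for their delay when no shaping is applied.

The closest proposal for networks is the buffer-and-burst scheme of Nedevschi et al. [7]. Edge routers bunch traffic so that interior links can sleep, and coordinated and uncoordinated variants are evaluated by simulation. Andrews et al. [8] prove energy and delay guarantees for general networks, but they schedule every network element and let traffic wait inside the network. Scheduling only at the edge also appears in optical networks with bufferless cores [9], where the aim is to avoid collisions. We know of no earlier guarantee of per-link energy proportionality by host shaping in general networks, and of no lower bound on its delay that grows exponentially with the route length.

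Our proofs borrow from several sources. Counting the time offsets that two sleep patterns can cover is the standard lower bound method for wireless neighbor discovery [10, 11]. Theorem 1 adapts it to routes, queues and load. Uniting a random set with independent noise and then passing to the posterior law is the device of Mossel, Niles-Weed, Sun and Zadik in their proof of the spread lemma [12]. Here the posterior marginals themselves become the sending rates. Packing in many sparse rounds is Rödl's nibble [13]. Our bound for dependent sums is a read-$k$ inequality in the sense of [14], which we derive from Finner's inequality [15].

## 3. Network Model

### 3.1. Interfaces, Traffic and Energy Target

The network has a finite set $E$ of directed EEE links. An active link serves its queue in FIFO order at rate 1. After an idle time $h$, it takes a time $T_S$ to enter LPI. An arrival then reactivates it within
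$$w=\max\{d,T_S\}+T_W,$$
where $d$ is its coalescing timer and $T_W$ its wake-up time. We assume that $w\le h$. This holds for both configurations studied in [3], where $w=10.48\,\mu\text{s}$ and $h$ is $20$ or $600\,\mu\text{s}$.

There is a finite set $F$ of flows. Flow $f$ follows a fixed route $P_f$ of at most $L$ distinct EEE links. Data that never waits reaches $e\in P_f$ a time $\tau_f(e)$ after leaving its host, and $\tau_f$ increases strictly along the route. Segments without EEE are treated as pure delays, so two flows may have different latencies between the same two links.

Traffic is a fluid. Flow $f$ generates at most $r_f(u+b)$ data in any interval of length $u$, where $r_f$ is its rate and $b\ge0$ measures burstiness. The load of link $e$ is $\rho_e=\sum_{f:e\in P_f}r_f$, and the route load is $\max_f\sum_{e\in P_f}\rho_e$.

A *schedule* decides when the hosts release their data. It may use the routes, rates and latencies, and the hosts share a clock. Hosts may also send *wake-up frames* of zero size along the routes. These count as arrivals for the timers. No padding data is sent. The *delay* of a piece of data is its total waiting time at the host and at the links. A schedule is *queue-free* if data never waits at a link.

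Let $\alpha_e$ be the long-run fraction of time, taken as an upper limit, that $e$ spends outside LPI. For $0<\varepsilon\le1$ and $0<\delta<1$, the target is
$$\alpha_e\le(1+\varepsilon)\rho_e+\delta\qquad\text{for every }e\in E.\tag{1}$$

### 3.2. Delay Limits of Host Shaping

The following bounds allow aperiodic schedules with full knowledge of the traffic.

**Theorem 1.** *Let $L\ge2$. For each statement below there is a network with routes of $L$ links, constant-rate flows and route load at most $1/2$ in which the statement holds.*

* **(a)** *Every queue-free schedule meeting (1) has worst-case delay at least $(\delta^{-L}-1)h$.*
* **(b)** *Every schedule meeting (1) delays at least half of the traffic by at least $\lfloor(288\delta)^{-L}\rfloor h$.*
* **(c)** *All hops have the same, arbitrarily small, latency, and every schedule meeting (1) delays at least half of the traffic by at least $\lfloor(256L\delta)^{1-L}/8\rfloor h$.*
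* **(d)** *For $L=3$, the network is a tree, and every queue-free schedule meeting (1) delays at least half of the traffic by at least $\lfloor(768\delta)^{-2}/8\rfloor h$.*

*Proof.* For (a) and (b), take links $e_1,\dots,e_L$ and an integer $n\ge1$. There is one flow for each vector $y$ with $y_1=0$ and $y_2,\dots,y_L\in\{0,\dots,n-1\}$, and
$$\tau_y(e_j)=((j-1)n+y_j)h.$$
The $n^{L-1}$ flows have equal rates with a small sum $\rho$. We set the clock of $e_j$ back by $(j-1)nh$, so that the offset of flow $y$ there is $y_jh$.

**(a)** Let $U$ be the largest integer below $\delta^{-L}$, and suppose that the worst-case delay is less than $Uh$. For real $a$, let $\varphi_1(a)$ be the fraction of the instants $a+ih$, $0\le i<U$, at which $e_1$ is awake. For $j\ge2$, define $\varphi_j(a)$ likewise with $0\le i<U+n$. Each $\varphi_j$ has long-run average at most $\delta+2\rho$. Hence $\sum_j\varphi_j(a)\le L(\delta+3\rho)$ for some large $a$.

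Every flow $y$ transmits at some instant $u\in(a-h,a+(U-1)h]$. The interval $[u,u+h)$ contains a point $a+ih$ with $0\le i<U$. Because of hysteresis, each $e_j$ is awake at $a+(i+y_j)h$. The tuple $(i+y_j)_j$ determines $y$, so the AM–GM inequality gives
$$n^{L-1}\le U(U+n)^{L-1}(\delta+3\rho)^L.$$
Since $U\delta^L<1$, this is false when $n$ is large and $\rho$ is small.

**(b)** Cut time into *cells* of length $h$. A cell is *busy* for a link if the link transmits data in it. Each busy cell contains the start of an awake interval of length $h$, and these intervals cover no instant more than twice. So a link with $\rho_e\le\delta/2$, which has $\alpha_e\le2\delta$, is busy in at most a fraction $4\delta$ of the cells. Note also that the wait of any data at a link is at most $w$ plus the volume that the link transmits during that wait.

Let $n=\lfloor(288\delta)^{-L}\rfloor$, which we may assume positive, and let $\rho\le\min\{\delta/2,1/(24nL)\}$. Call data *prompt* if its delay is at most $nh$. Cut time into *windows* of $n$ cells. Prompt data generated in a window visits every link within the $3n$ cells that begin with that window.

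By Markov's inequality, at least $3/4$ of the windows have both of the following properties, since each fails in at most $1/8$ of them:

* the links have at most $96Ln\delta$ busy cells in total among these $3n$ cells;
* the links transmit a total volume of at most $h$ in these cells.

Prompt data from such a window waits at most $2h$ at each link. If it belongs to flow $y$ and crosses $e_j$ in cell $i_j$, then
$$i_{j+1}-i_j-(y_{j+1}-y_j)\in\{0,1,2\}.$$
A tuple of busy cells is therefore compatible with at most $3^{L-1}$ flows. By AM–GM there are at most $(96n\delta)^L$ tuples. The fraction of flows with prompt data from the window is thus at most
$$\frac{3^{L-1}(96n\delta)^L}{n^{L-1}}\le\frac13.\tag{2}$$
So at least $\frac34\cdot\frac23=\frac12$ of the traffic is not prompt.

**(c)** A trunk link of load $1/4$ is followed by $L-1$ bundles in series, each made of $M$ parallel links. There is one flow for each choice of a link in every bundle, and all flows have the same rate. Shifting the clocks removes the latencies. Put $n=\lfloor(256L\delta)^{1-L}/8\rfloor$, assumed positive, and take $M\ge\max\{4Ln,1/\delta\}$. Define windows and prompt data as before. Prompt data from a window visits every link within $2n$ cells.

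Let $\varphi_j(i)$ be the fraction of the links of bundle $j$ that are busy in at least one of the cells $i,\dots,i+2L-1$. Its average over $i$ is at most $8L\delta$. Call cell $i$ *rich* if the mean of $\varphi_j(i)$ over $j$ exceeds $256L\delta$. At most $1/32$ of the cells are rich. Prompt data is of three kinds.

* It crosses the trunk in a rich cell. This accounts for at most $(1/32)/(1/4)=1/8$ of the traffic.
* One of its bundle links transmits a volume above $h$ in the $2n$ cells. For each link this happens in at most a fraction $n/(2M)$ of the windows, so this accounts for at most $1/8$ of the traffic.
* It crosses the trunk in a cell $i$ that is not rich, and waits at most $2h$ at each bundle link. For a given $i$, at most a fraction $\prod_j\varphi_j(i)\le(256L\delta)^{L-1}$ of the flows can do this. Summing over the $2n$ cells gives at most $1/4$ of the flows in each window.

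Hence at most half of the traffic is prompt.

**(d)** Connect $M$ senders to one end of the trunk and $M$ receivers to the other, with one flow for each pair. The sender links and the receiver links act as the two bundles. In a queue-free schedule, data crosses its three links in the same cell, so the count in (c) applies with $L=3$. ∎

The exponent $L$ does not come from the infinite divisibility of the fluid. With small buffers, it persists for discrete frames.

**Proposition 2.** *In the network of Theorem 1(b), raise the load to $\rho=\delta/2$. Replace the flows by independent Poisson streams of frames of duration $s\le h/(12000L\ln(1/\delta))$. For small enough $\delta$, the following holds almost surely. Every schedule that meets (1), and in which no frame spends more than $2h$ at a link, delays at least a third of the frames by at least $\lfloor(288\delta)^{-L}\rfloor h$, transmission times included.*

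*Proof.* A window generates on average $\Phi=\delta nh/(2s)$ frames, and $\Phi\to\infty$ as $\delta\to0$. There are at most $\delta^{-96Ln\delta}\le e^{\Phi/60}$ patterns of at most $96Ln\delta$ busy cells among $3nL$. By (2), each pattern is compatible with at most a third of the flows. By the Chernoff bound, those flows generate more than $\Phi/2$ frames in the window with probability at most $e^{-\Phi/30}$.

So, with probability $1-o(1)$, a window has at most $1.1\Phi$ frames and no such pattern serves more than $\Phi/2$ of them. By the law of large numbers, the other windows hold a fraction $o(1)$ of the frames. At most $1/8$ of the windows have more than $96Ln\delta$ busy cells. The prompt fraction is therefore at most $1/2+1.1/8+o(1)<2/3$. ∎

### 3.3. Load Limit of Host Shaping

**Proposition 3.** *For every $\eta\in(0,1)$ there is a network with route load $1+\eta$ and arbitrarily small link loads in which, for small enough $\varepsilon$ and $\delta$, no queue-free schedule carries the traffic and meets (1).*

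*Proof.* We use a projective plane of order $q$, a standard extremal example for hypergraph matchings. Its points are links. Each of its $q^2+q+1$ lines is a flow of constant rate $r=(1+\eta)/((q+1)^2+1)$. The flow crosses a private link and then the $q+1$ points of the line, so the route load is $1+\eta$. The offset of a shared link is the same for all its flows.

Let $a$ be the fraction of a long interval during which a given flow sends at a rate above $1/2$. Up to vanishing terms, its private link is awake for at least a fraction $a+2(r-a)$ of the interval. So (1) requires $a\ge(1-\varepsilon)r-\delta$.

Any two flows share a link, so no two can send at rates above $1/2$ at the same time. Hence $(q^2+q+1)((1-\varepsilon)r-\delta)\le1$. This fails for large $q$ and small $\varepsilon,\delta$. ∎

### 3.4. Consequences for Real Hardware

Table 1 evaluates Theorem 1(a) for the margin $\delta=0.1$ and the two hysteresis values used in [3]. The networks that force these delays have many flows with widely spread latencies.

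**Table 1.** Single-link bunching time and worst-case network delay, rounded.

| Scenario | $h=20\,\mu\text{s}$ | $h=600\,\mu\text{s}$ |
|---|---|---|
| One link, $h/\delta$ from [3] | 0.2 ms | 6 ms |
| $L=2$, queue-free lower bound | 2 ms | 59 ms |
| $L=3$, queue-free lower bound | 20 ms | 0.6 s |
| $L=4$, queue-free lower bound | 200 ms | 6 s |

## 4. Network Pre-Coalescing

We now build a periodic schedule that attains these exponents. It is drawn at random once, and every possible draw meets the energy target. We say that it has *delay scale* $B$ if, for all traffic allowed by the model:

* no delay ever exceeds $b+B\lceil\ln(2|E|+2|F|)\rceil$;
* for every flow, instant and integer $q\ge1$, the data generated at that instant is delayed by more than $b+(q+2)B$ with probability at most $4e^{-q}$.

The second property gives a mean delay of at most $b+6B$.

To treat arbitrary networks and trees together, we reserve links in *groups*. A group $G$ has a set of member flows with total rate $r_G$, a link set $E_G$, and real offsets $\pi_G(e)$ for $e\in E_G$. Each flow $f$ belongs to $k_f\le k$ groups, whose link sets are disjoint and together cover $P_f$. For each of these groups there must be a number $s_{f,G}$ with
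$$\tau_f(e)=s_{f,G}+\pi_G(e)\qquad(e\in P_f\cap E_G).\tag{3}$$
The simplest choice is one group per link, with $k=L$. Given a *decoy level* $\mu\in(0,1]$, define
$$\hat\rho_e=\sum_{G:\,e\in E_G}(r_G+\mu)\ \ge\ \rho_e.$$

**Theorem 4.** *Let $0<\eta<1$, and suppose that $\sum_{e\in P_f}\hat\rho_e\le1-\eta$ for every flow. Then there is a random periodic queue-free schedule with $\alpha_e\le(1+\varepsilon)\hat\rho_e$ on every link and delay scale*
$$B\le L^2h\,\varepsilon^{-4}\left(\frac{C}{\varepsilon^2\mu}\right)^k.$$

Here and below, $C$ denotes constants that depend only on $\eta$. Sections 4.1 to 4.3 prove the theorem.

### 4.1. The Algorithm

Set
$$\gamma=\varepsilon\eta/30,\qquad \ell=\lceil2/\gamma\rceil,\qquad Q=\lceil40/\eta\rceil,\qquad J=Q\ell.$$
The schedule is built in $J$ rounds, arranged in $Q$ phases of $\ell$ rounds. A round $j$ in phase $p\in\{1,\dots,Q\}$ uses a burst length $m_j$ and a cycle length $N_j$ given by
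$$m_j=2^{Q-p}\ell,\qquad m=m_1,\qquad N_j=2^{p-1}\left\lceil\frac{512Lm}{\eta^2\gamma}\right\rceil.$$
Its proposal intensities and decoy probability are
$$a_j(f)=\frac{(1+6\gamma)r_f}{Jm_j},\qquad \nu_j=\frac{\mu}{Jm_j}.$$
Let $\Delta_0=512Lm/(\eta^2\gamma^2\nu_1^k)$, and let $\Delta$ be the least multiple of $N_J$ that is at least $\Delta_0(1+\ln(2J/\gamma))$.

Time is divided into *slots* of length $g=2Lh$. The period is $T=\Delta\lceil\ln(2|E|+2|F|)\rceil$ slots, and slot indices are taken modulo $T$. The delay scale will be $B=g\Delta$. Since $J$, $m$ and $1/\gamma$ are at most $C/\varepsilon$, this value obeys the bound in Theorem 4.

Write $\bar s_{f,G}=\lfloor s_{f,G}/g\rfloor$ and $\bar\pi_G(e)=\lfloor\pi_G(e)/g\rfloor$. Let $\bar\tau_f(e)$ be their sum, for the group of $f$ that contains $e$. By (3), $\bar\tau_f(e)\le\tau_f(e)/g<\bar\tau_f(e)+2$. Round $j$ uses two kinds of objects.

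* A *burst* $(f,t)$ is a transmission of flow $f$ at rate 1 for $m_j-2$ slots, starting at slot $t$. Its *footprint* consists of the $m_j$ slots starting at $t+\bar\tau_f(e)$ on each $e\in P_f$. Data of the burst that never waits stays inside the footprint.
* A *mark* $(G,u)$ reserves the $m_j$ slots starting at $u+\bar\pi_G(e)$ on each $e\in E_G$. The marks of a burst $(f,t)$ are the $k_f$ pairs $(G,t+\bar s_{f,G})$. Together they reserve its whole footprint.

Round $j$ has three steps.

1. Call a burst *free* if its footprint avoids all reservations of earlier rounds. Cut the period into *cycles* of $N_j$ slots. A cycle is *open* for $f$ if at least $\eta N_j/4$ free bursts of $f$ start in it, and *closed* otherwise. In each open cycle, spread a total intensity $a_j(f)N_j$ evenly over these free bursts. All other bursts get intensity zero. The resulting intensities satisfy
$$\lambda_j(f,t)\le4a_j(f)/\eta.\tag{4}$$
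2. Propose each burst an independent Poisson number of times, with mean $\lambda_j(f,t)$. *Accept* a proposal if its footprint meets that of no other proposal of this round.
3. Independently, declare each possible mark a *decoy* with probability $\nu_j$. Let $O_j$ be the union of the decoys and the marks of the accepted bursts. The marks in $O_j$ make the reservations of the round.

Let $O=(O_1,\dots,O_J)$. This does not record which marks are decoys. Define
$$x_j(f,t)=\Pr\bigl((f,t)\text{ is accepted in round }j\mid O\bigr).\tag{5}$$

The hosts use **every** burst, scaled by (5). At each instant, the host of $f$ serves its queue in FIFO order at a rate $v_f$ equal to the sum of $x_j(f,t)$ over the bursts of $f$ in progress. For each burst with $x_j(f,t)>0$, it also sends a wake-up frame every $h/2$, from one slot before the burst until the burst ends.

### 4.2. Energy Model

**Lemma 5.** *The schedule is queue-free, and*
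$$\alpha_eT\le\sum_j(m_j+2)\,\bigl|\{(G,u)\in O_j:e\in E_G\}\bigr|.\tag{6}$$

*Proof.* The accepted bursts of all rounds have disjoint footprints. If they were sent and never waited, the arrival rate at each link would be at most 1 at all times. This inequality is linear, so it survives conditional expectation and holds for the rates $v_f$.

Suppose that no data has yet waited at a link, and consider the wake-up frames of one burst. We claim that those sent at least $2ih$ after the first one cross the first $i$ links without waiting. By induction on $i$, the frames sent from time $2(i-1)h$ onward reach link $i$ on time. That link is active within $w\le h$, and the following frames keep it active. This proves the claim.

As $g=2Lh$, the data of the burst finds all its links active. Latencies between consecutive links are positive, so induction over time shows that no data ever waits.

A burst can keep a link out of LPI only from the arrival of its first wake-up frame until $h+T_S\le g$ after its end. This interval lies within its footprint, widened by one slot on each side. If $x_j(f,t)>0$, then all the marks of the burst belong to $O_j$. This gives (6). ∎

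We will use the following estimate twice. Let $X=\sum_ic_i\xi_i$, where the $\xi_i$ are proposal counts and decoy indicators, and the $c_i\in[0,\beta]$ are constants. Suppose that, always,
$$\sum_ic_i\,\mathrm E[\xi_i\mid\text{rounds before that of }\xi_i]\le\bar X.$$
Then
$$\Pr(X\ge\bar X+y)\le\exp\left(-\frac{y^2}{4\beta\bar X}\right)\qquad(0\le y\le2\bar X).\tag{7}$$
Indeed, a Poisson or Bernoulli variable $\xi$ of mean $\lambda$ satisfies $\mathrm Ee^{\theta c\xi}\le\exp(\lambda c(\theta+\beta\theta^2))$ for $0\le c\le\beta$ and $0\le\theta\le1/\beta$. Conditioning round by round gives $\mathrm Ee^{\theta X}\le\exp((\theta+\beta\theta^2)\bar X)$. Now apply Markov's inequality with $\theta=y/(2\beta\bar X)$.

Every mark in (6) comes from a proposal or a decoy, and each proposal has at most one group that contains $e$. As $m_j+2\le(1+\gamma)m_j$, we may apply (7) with $\beta=2m$, $\bar X=(1+8\gamma)\hat\rho_eT$ and $y=\gamma\bar X$. A link that lies in some group has $\hat\rho_e\ge\mu$, and the other links always sleep. Since $(1+\gamma)(1+8\gamma)\le1+\varepsilon$, we obtain
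$$\Pr\bigl(\text{the right side of (6) exceeds }(1+\varepsilon)\hat\rho_eT\bigr)\le e^{-\gamma^2\mu T/(8m)}\le e^{-T/\Delta}.\tag{8}$$

### 4.3. Algorithm Delay

The probabilities (5) may depend on marks anywhere in the network. The key step is to write each of them as the conditional mean of a local quantity.

Call a burst of round $j$ *clear* if its footprint meets that of no proposal of the round. Let $Z_j(f,t)$ be the indicator that $(f,t)$ is clear and that all its marks are decoys.

**Lemma 6.** *For every burst of every round,*
$$x_j(f,t)=\lambda_j(f,t)\,\nu_j^{-k_f}\,\mathrm E[Z_j(f,t)\mid O].$$

*Proof.* Condition on $O_1,\dots,O_{j-1}$. Take a configuration of proposals in which $(f,t)$ is clear, and add one proposal $(f,t)$. This is a bijection onto the configurations in which $(f,t)$ is accepted, and it multiplies probabilities by $\lambda_j(f,t)$. It changes no other acceptance, so its only effect on $O_j$ is to add the $k_f$ marks of the burst.

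Forcing these marks to be decoys has the same effect. As decoys are independent, forcing them amounts to conditioning on an event of probability $\nu_j^{k_f}$. Hence, for every set $o$ of marks,
$$\Pr\bigl((f,t)\text{ accepted},\,O_j=o\bigr)=\lambda_j(f,t)\,\nu_j^{-k_f}\Pr\bigl(Z_j(f,t)=1,\,O_j=o\bigr).$$
This proves the identity given $O_1,\dots,O_j$. Later rounds depend on the past only through these sets, so conditioning on the later marks as well changes neither side. ∎

For the next two lemmas, fix a flow $f$ and an interval $I$ of $n\le T$ slots whose endpoints are multiples of $\Delta$. In every round, $I$ is a union of cycles.

**Lemma 7.** *In each round $j$, the cycles closed for $f$ cover $\gamma n$ or more slots of $I$ with probability at most $e^{-n/\Delta_0}$.*

*Proof.* Fix a cycle $c$ of round $j$. Take an earlier round $i$, a link $e\in P_f$ and a group $G$ that contains $e$. Through link $e$, a mark $(G,u)$ of round $i$ blocks fewer than $m_i+m_j$ bursts of $f$. It blocks one starting in $c$ only if $u$ lies in a certain interval of at most $N_j+2m\le N_j+N_i$ slots.

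Count the decoys of $G$ in that interval, and the proposals whose mark for $G$ lies in it. Weight the count by $m_i+m_j$, and let $X_c$ be the sum over $i$, $e$ and $G$. If $c$ is closed, then $X_c>(1-\eta/4)N_j$.

Any translate of the interval meets at most $N_j/N_i+2$ cycles of round $i$. The conditional mean of the count is thus at most
$$(1+6\gamma)\,\frac{r_G+\mu}{Jm_i}\,(N_j+2N_i).$$
Put $\zeta_i=m_j/m_i=N_i/N_j\le1$. Then $(1+\zeta_i)(1+2\zeta_i)\le1+5\zeta_i$ and $\sum_{i<j}\zeta_i\le2\ell$. The weighted conditional means in $X_c$ therefore add up to at most
$$(1+6\gamma)(1-\eta)(1+10/Q)N_j\le(1+\eta/4)^2(1-\eta)N_j\le(1-\eta/2)N_j.$$

Now sum $X_c$ over a fixed set of cycles that covers $\sigma\ge\gamma n$ slots. For each link of $P_f$, a given proposal or decoy is counted for at most two cycles. So (7) applies with $\beta=4Lm$, $\bar X=(1-\eta/2)\sigma$ and $y=\eta\sigma/4$. All these cycles are closed with probability at most $\exp(-\eta^2\gamma n/(256Lm))$.

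There are at most $2^{n/N_j}\le\exp(\eta^2\gamma n/(512Lm))$ sets of cycles in $I$. A union bound finishes the proof. ∎

Let $V(I)=\sum_j(m_j-2)\sum_{t\in I}x_j(f,t)$ be the service, measured in slots, that $f$ gets from the bursts starting in $I$.

**Lemma 8.** $\Pr(V(I)<r_fn)\le e^{-n/\Delta}$.

*Proof.* Define
$$Y_j(t)=\frac{\lambda_j(f,t)\,Z_j(f,t)}{a_j(f)\,\nu_j^{k_f}},\qquad S_j=\sum_{t\in I}Y_j(t),\qquad \widetilde V=\sum_j(m_j-2)\,a_j(f)\,S_j.$$
By Lemma 6, $V(I)=\mathrm E[\widetilde V\mid O]$. By (4), $0\le Y_j(t)\le K$, where $K=4/(\eta\nu_1^k)$.

Condition on the rounds before $j$. By (4), the bursts whose footprints meet that of $(f,t)$ have total intensity at most
$$\sum_{e\in P_f}\ \sum_{f':\,e\in P_{f'}}2m_j\,\frac{4a_j(f')}{\eta}\le\frac{8(1+6\gamma)(1-\eta)}{\eta J}\le\gamma.$$
So $(f,t)$ is clear with probability at least $1-\gamma$. Also, $\sum_{t\in I}\lambda_j(f,t)/a_j(f)$ is the number of slots of $I$ in open cycles. Outside the event of Lemma 7, the conditional mean $\bar S$ of $S_j$ therefore lies between $(1-2\gamma)n$ and $n$.

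We now use Finner's inequality [15]. It states that if $\psi_t$ are nonnegative functions of independent variables, and each variable enters at most $\kappa$ of them, then
$$\mathrm E\prod_t\psi_t\le\prod_t(\mathrm E\psi_t^\kappa)^{1/\kappa}.$$
Here each proposal count enters at most $\kappa=2Lm$ of the $Y_j(t)$, and each decoy indicator enters at most one. Take $\psi_t=e^{-\theta Y_j(t)}$ and use $e^{-u}\le1-u+u^2/2$ for $u\ge0$. This gives
$$\mathrm Ee^{-\theta S_j}\le\exp\left(-\theta\bar S+\kappa K\theta^2n/2\right).$$
With $\theta=\gamma/(\kappa K)$ we get
$$\Pr(S_j\le\bar S-\gamma n)\le e^{-\gamma^2n/(2\kappa K)}\le e^{-n/\Delta_0}.$$

Hence, except with probability $2Je^{-n/\Delta_0}$, all the $S_j$ are at least $(1-3\gamma)n$. In that case
$$\widetilde V\ge V_0:=(1-\gamma)(1+6\gamma)(1-3\gamma)\,r_fn.$$
By Markov's inequality, $\Pr(\widetilde V<V_0\mid O)\le\gamma$, except with probability $(2J/\gamma)e^{-n/\Delta_0}\le e^{-n/\Delta}$. Whenever this bound holds,
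$$V(I)\ge(1-\gamma)V_0\ge(1-5\gamma)(1+6\gamma)\,r_fn\ge r_fn,$$
because $\gamma\le1/30$. ∎

*Proof of Theorem 4.* Call $O$ *successful* if the event in (8) occurs on no link and every flow gets service at least $r_fT$ per period. By (8) and Lemma 8, $O$ fails with probability at most $(|E|+|F|)e^{-T/\Delta}\le1/2$. We draw $O$ conditioned on success, while still computing (5) under the original law. This at most doubles the probability of any event. Lemma 5 now gives the energy bound for every draw.

For the delay, measure time in units of $B$, so that the period is $T'=T/\Delta$. Let $D(t)$ be the least $D\ge0$ such that
$$\int_u^{t+D}v_f\ \ge\ r_f(t-u)\qquad\text{for all }u\le t.\tag{9}$$
Data generated at time $t$ leaves its host by $t+b+D(t+b)$. To see this, let $u\le t$ be the start of the current busy period of the host queue. At most $r_f(t+b-u)$ data is generated in $[u,t]$, and (9) applied at $t+b$ provides that much service.

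Each period supplies at least $r_fT'$ service. So it suffices to check (9) for $u>t-T'$, and $D(t)\le T'$. This is the worst-case bound.

For the tail, shift the origin by an integer so that $t\in[0,1)$, and fix $q\ge1$. Let $u\in[-i,1-i)$ with $i\ge0$. The bursts starting in $[1-i,1+q)$ lie within $[u,t+q+2]$.

* If $q+i\ge T'$, they supply at least $r_fT'\ge r_f(t-u)$.
* Otherwise, by Lemma 8, they supply at least $r_f(q+i)\ge r_f(t-u)$, except with probability $2e^{-(q+i)}$.

Summing over $i$ gives $\Pr(D(t)>q+2)\le4e^{-q}$. ∎

The energy target and the worst-case bound can be met without computing (5). Sample $O$ and check the mark counts in (6). Then seek nonnegative weights for the bursts whose marks lie in $O$, such that the footprints have total weight at most 1 in every slot of every link and each flow gets service at least $r_fT$. This is a linear program, and (5) shows that it is feasible whenever $O$ is successful.

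### 4.4. Tuning the Algorithm

It remains to choose the groups and the decoy level.

#### 4.4.1. Arbitrary Networks

**Theorem 9.** *In the model of Section 3.1, every network with route load at most $1-\eta$ has a random periodic queue-free schedule that always meets (1) and has delay scale*
$$B\le h\,\varepsilon^{-4}\left(\frac{CL}{\varepsilon^2\delta}\right)^L.$$

*Proof.* For each link $e$, form a group $G$ from the flows that use it, with $E_G=\{e\}$, $\pi_G(e)=0$ and $s_{f,G}=\tau_f(e)$. Take $k=L$ and $\mu=\delta\eta/(2L)$. Then $\hat\rho_e=\rho_e+\mu$, and these values add up to at most $1-\eta/2$ along any route. Theorem 4 gives $\alpha_e\le(1+\varepsilon)(\rho_e+\mu)\le(1+\varepsilon)\rho_e+\delta$. The factor $L^2$ is absorbed in $C^L$. ∎

Fix $L\ge2$, $\varepsilon$ and $\eta\le1/2$, and consider constant-rate flows. By Theorems 1(b) and 9, the best achievable mean delay in the worst network is
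$$\Theta\!\left(h/\delta^{L}\right)\qquad\text{as }\delta\to0.$$

The stricter target $\alpha_e\le\rho_e+\delta$ of [3] is also attainable. Applying Theorem 9 with both tolerances equal to $\delta/2$ gives $B=O(h/\delta^{3L+4})$, again independent of the size of the network.

#### 4.4.2. Spanning Trees

Ethernet bridges commonly forward along a spanning tree. Suppose that all routes are paths in a tree, and that each direction of each cable is an EEE link with its own positive latency. Two groups per flow are then enough.

**Theorem 10.** *In the model of Section 3.1, every such tree network with route load at most $1-\eta$ has a random periodic queue-free schedule that always meets (1) and has delay scale*
$$B\le C\,L^6\,\varepsilon^{-10}\,h/\delta^2.$$

*Proof.* Put $\varepsilon'=\varepsilon\eta/3$, $\omega=\delta\eta/(18L^2)$ and $\mu=\varepsilon'\omega$. Root the tree. Each route climbs to its highest node and then descends, and either part may be empty.

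Put two flows in the same *class* if their climbing parts end with the same link. Within a class, each flow of rate at least $\omega$ forms a group by itself. Sort the other flows by the depth-first order of their sources. Cut this list into consecutive groups with rates in $[\omega,2\omega)$, except that the last group may have a smaller rate. The link set of a group is the union of the climbing parts of its members.

All members of a group have the same highest node. So (3) holds if $s_{f,G}$ is the latency from the source of $f$ to that node, and $-\pi_G(e)$ is the latency from the entrance of $e$ to that node. Group the descending parts symmetrically, by first link and destination. Each flow then belongs to at most two groups, and their link sets are disjoint because they point in opposite directions.

The flows that use a link $e$ come from at most $L$ classes. Within a class, they are the flows with an endpoint in the subtree below $e$, so they are consecutive in the list. Hence, with at most two exceptions per class, each group that contains $e$ has rate at least $\omega$ and consists only of flows that use $e$. The exceptional groups have rates below $2\omega$. Therefore
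$$\hat\rho_e\le\left(1+\frac{\mu}{\omega}\right)\rho_e+2L(2\omega+\mu)\le(1+\varepsilon')\rho_e+\frac{\delta\eta}{3L}.$$

Along any route, these values add up to at most $1-\eta/3$. Apply Theorem 4 with $k=2$ and tolerance $\varepsilon'$. It gives the stated delay scale, and $\alpha_e\le(1+\varepsilon')\hat\rho_e\le(1+\varepsilon)\rho_e+\delta$. ∎

By Theorem 1(d), queue-free schedules cannot improve the exponent 2 when $L\ge3$ and $\eta\le1/2$.

## 5. Conclusions

In the fluid model, synchronized hosts can make every link of an unmodified EEE network nearly energy proportional whenever the route load is bounded below one. The mean delay need not grow with the number of sources, the number of links or the latencies. It is governed by the route length: for fixed $L$, $\varepsilon$ and $\eta$, the single-link rule $h/\delta$ becomes $h/\delta^L$ in the worst network. On spanning trees, the exponent never exceeds two.

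These are results about exponents. Our constants are far too large to configure real equipment, and we report no experiments. Three gaps remain:

* For the stricter target $\rho_e+\delta$, we place the exponent only between $L$ and $3L+4$.
* If all flows see the same latency between two consecutive links, we place the exponent for target (1) only between $L-1$ and $L$.
* Proposition 2 carries a lower bound over to discrete frames, but the upper bounds are proved only for fluid traffic with wake-up frames of zero size.
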